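\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\one}{\mathbf{1}}

\title{The Diameter of the Huffman Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inequalities that cannot be omitted from the strong monotonicity
characterization of optimal binary prefix codes are identified with the edges
of the Huffman polytope, and for $n$ source symbols this polytope is shown to
have diameter $2n-4\sqrt n+O(\log^2 n)$.
In particular, for some source and some complete code, repairing these
inequalities one at a time takes at least $2n-4\sqrt n$ steps to reach an
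optimal code, however the repairs are chosen.
\end{abstract}

\section{Introduction}

This paper asks how many local changes may be needed to make a prefix code
optimal. The \textit{Huffman polytope} $H_n$ is the convex hull of the codeword
length vectors of all complete binary prefix codes on $n$ symbols. Its
\textit{diameter} is the largest distance between two vertices in its graph of
edges. We prove the following.

\begin{theorem}
For $n\ge3$,
\[
2n-4\sqrt n\ \le\ \operatorname{diam}(H_n)\ \le\ 2n-4\sqrt n+O(\log^2 n).
\]
\label{thm:main}
\end{theorem}

We begin with the origin of the question and with related work. Terminology
comes next, followed by two companion theorems and the proof of
Theorem~\ref{thm:main}.

Huffman~\cite{Huffman} showed how to construct optimal prefix codes, and
Gallager~\cite{Gallager} described the outputs of that construction by the
sibling property. Congero and Zeger~\cite{CZ} then described all optimal prefix
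codes, as those that are complete and strongly monotone. Strong monotonicity
requires $P(A)\ge P(B)$ whenever two sets of symbols $A$ and $B$ have Kraft sums
$2^{-i}$ and $2^{-j}$ with $i<j$. Their proof repairs a violation by lengthening
the codewords of $A$ and shortening those of $B$, each by $j-i$ bits. For
disjoint sets we call this operation an ``exchange''. Their theorem can thus be
read as a statement about local search.

One might try to improve that theorem by testing fewer inequalities, or by
showing that a few repairs always suffice. Our first companion theorem gives the
exact limit of the former improvement. Call an exchange ``elementary'' if
$j=i+1$ and at least one of $A$ and $B$ is a single symbol.

\begin{theorem}
Let $n\ge3$.
\begin{enumerate}
\item[(i)] A complete code is optimal for a source if and only if
$P(A)\ge P(B)$ for each of its elementary exchanges $(A,B)$.
\item[(ii)] For each complete code and each of its elementary exchanges $(A,B)$,
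there is a source for which $(A,B)$ is the only pair that violates strong
monotonicity.
\item[(iii)] The length vectors of complete codes are the vertices of $H_n$, and
two of them are adjacent if and only if they differ by an elementary exchange.
\end{enumerate}
\label{thm:edges}
\end{theorem}

Every vertex of $H_n$ is the unique optimum for some source. So
Theorem~\ref{thm:main} gives the worst-case number of elementary exchanges
needed to reach an optimal code, including the constant in the second-order
term. Its lower bound holds for every rule for choosing repairs. The paths in
its upper bound need not decrease the average length at every step, and we do
not determine the worst case for elementary exchanges under that further
requirement.

For unrestricted exchanges, the second companion theorem shows that this
requirement makes an exponential difference.

\begin{theorem}
Consider complete codes on $n\ge3$ symbols.
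\begin{enumerate}
\item[(i)] The number of exchanges needed to turn one length vector into another
is $\Theta(\log n)$ in the worst case.
\item[(ii)] For every source, every code can be made optimal by at most $n-2$
exchanges, none of which increases the average length. For some source and code,
at least $\lfloor n/2\rfloor-1$ such exchanges are necessary.
\end{enumerate}
\label{thm:general}
\end{theorem}

The Huffman polytope was studied by Maurras, Nguyen, and
Nguyen~\cite{NNM,MNN}, who treated its dimension and vertices and showed that it
has $2^{\Omega(n\log n)}$ facets. Kaibel and Pashkovich~\cite{KP} represented it
as a projection of a polyhedron with $O(n\log n)$ inequalities. We know of no
earlier estimate of its diameter other than general bounds for lattice
polytopes, such as that of Kleinschmidt and Onn~\cite{KO}, which gives $O(n^2)$.
Other local operations on codes include the node swaps of Longo and
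Galasso~\cite{LG}, which connect the Huffman codes of one source, and the
balancing exchanges of Parker and Ram~\cite{PR}, which generate a lattice order
on sorted length sequences.

Analogous diameters have been studied for other operations on binary trees.
For rotations of ordered trees with $n\ge11$ internal nodes the diameter is
$2n-6$~\cite{STT,Pournin}. For pruning and regrafting of leaf-labeled trees it
is $n-\Theta(\sqrt n)$~\cite{DGH,AM}. Our setting differs from both, because
only the depths of the labeled leaves are recorded, and we do not use those
results.

\section{Definitions}

Throughout, $S$ is an alphabet of $n\ge2$ symbols, and
\[
\lambda=\lceil\log_2 n\rceil .
\]
A \textit{source} is a distribution $P$ on $S$ with positive probabilities.
A prefix code is \textit{optimal} for $P$ if it minimizes the average codeword
length. For $w\in\mathbb R^S$ and $U\subseteq S$, write
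$w(U)=\sum_{x\in U}w(x)$, and let $\one_U$ be the indicator vector of $U$.
We write $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Operations between a vector and a
number are applied to each coordinate.

If $l$ is a vector of nonnegative integer lengths, the \textit{Kraft sum} of
$U\subseteq S$ is
\[
K_l(U)=\sum_{x\in U}2^{-l(x)} .
\]
We omit the subscript when it is clear. By Kraft's theorem, $l$ is the length
vector of a complete binary prefix code exactly when $K_l(S)=1$.
\emph{From now on, a \textit{code} means such a vector.} The \textit{height} of
a code is its largest entry, and lies between $\lambda$ and $n-1$. At least two
symbols attain the height.

A \textit{block of level $r$}, for an integer $r$, is a set with Kraft sum
$2^{-r}$. For instance, the leaves below a node in row $r$ of a code tree form
such a block. Every symbol in a block of level $r$ has length at least $r$, and
has length greater than $r$ if the block has two or more symbols. A code is
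\textit{strongly monotone} for $P$ if $P(A)\ge P(B)$ for all blocks $A,B$ with
$K(A)>K(B)$.

\begin{lemma}[{Congero and Zeger~\cite[Theorem 1.1]{CZ}}]
The optimal prefix codes of a source are exactly those that are complete and
strongly monotone.
\label{lem:CZ}
\end{lemma}

\begin{definition}
An \textit{exchange} of a code $l$ is a pair $(A,B)$ of disjoint blocks, of
levels $i<j$ respectively. It replaces $l$ by $l+(j-i)(\one_A-\one_B)$.
It is a \textit{unit} exchange if $j=i+1$, and a unit exchange is
\textit{elementary} if $|A|=1$ or $|B|=1$. The least number of elementary
exchanges that turn $l$ into $l'$ is denoted $d(l,l')$.
\end{definition}

An exchange interchanges the levels of $A$ and $B$. Its result is therefore a
code, and the exchange $(B,A)$ undoes it. It adds $(j-i)(P(A)-P(B))$ to the
average length.

The next lemma collects simple facts about sums of powers of two. Part (a) is
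folklore.

\begin{lemma}
Fix a code and a set $U\subseteq S$.
\begin{enumerate}
\item[(a)] If all lengths in $U$ are at least $r$, then every multiple of
$2^{-r}$ in $[0,K(U)]$ is the Kraft sum of a subset of $U$.
\item[(b)] Suppose $K(U)$ is a multiple of $2^{-r}$ and some length in $U$ is at
least $r$. If $U$ is listed by non-decreasing length, then some final segment of
the list is a block of level $r$. This block, called an \emph{$r$-tail} of $U$,
contains every symbol of $U$ of length at least $r+\lambda$.
\item[(c)] If $U$ is a block of level $\rho$ with lengths
$a_1\le\dots\le a_k$, then for $i\le j$,
\[
a_1\le\rho+\lambda,\qquad a_j-a_i\le j-i+\lambda,\qquad a_j\le\rho+j+2\lambda .
\]
\end{enumerate}
\label{lem:dyadic}
\end{lemma}

\begin{proof}
Add the terms of $K(U)$ from largest to smallest. Each partial sum is a multiple
of the next term. So a term of size at most $2^{-r}$ cannot make the partial sums
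skip a multiple of $2^{-r}$. This proves (a).

In (b), the terms larger than $2^{-r}$ add up to a multiple of $2^{-r}$ that is
less than $K(U)$. Hence some partial sum equals $K(U)-2^{-r}$, and the remaining
symbols form the block. The symbols of length at least $r+\lambda$ also form a
final segment, and its Kraft sum is at most $n2^{-r-\lambda}\le2^{-r}$.

In (c), the first bound follows from $2^{-\rho}\le n2^{-a_1}$. Put
$\sigma_i=\sum_{q\ge i}2^{-a_q}$. For $i<k$, the number $\sigma_{i+1}$ is a
positive multiple of $2^{-a_i}$, so $\sigma_i\le2\sigma_{i+1}$. Thus
\[
2^{-a_i}\le\sigma_i\le2^{j-i}\sigma_j\le2^{j-i+\lambda-a_j}.
\]
This is the second bound, and the third follows from the first two.
\end{proof}

\section{Edges of the Huffman polytope}

In this section we prove Theorem~\ref{thm:edges}. The following example shows
why one side of an exchange should be a single symbol.

\begin{example}
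Let $a,b,c,d,e,f$ have lengths $2,2,3,3,3,3$. The unit exchange
$(\{a,b\},\{c,d\})$ is the sum of the elementary exchanges $(\{a\},\{c\})$ and
$(\{b\},\{d\})$. Its inequality follows from theirs, and it moves along the
diagonal of a parallelogram in $H_6$. The elementary exchange
$(\{c,d\},\{e\})$, which produces the lengths $2,2,4,4,2,3$, cannot be split in
this way.
\end{example}

To find all edges we must allow negative weights as well as probabilities.
The induction in the next proof is Huffman's~\cite{Huffman}.

\begin{lemma}
Let $w\in\mathbb R^S$. If $w(A)\ge w(B)$ for every elementary exchange $(A,B)$
of a code $l$, then $w\cdot l\le w\cdot m$ for every code $m$.
\label{lem:local}
\end{lemma}

\begin{proof}
If a unit exchange is not elementary, then Lemma~\ref{lem:dyadic}(a) splits each
of its two blocks into halves of equal Kraft sum. This splits the exchange into
two smaller unit exchanges. By induction, $w(A)\ge w(B)$ for every unit exchange.

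Now use induction on $n$, the case $n=2$ being trivial. Let $h$ be the height of
$l$, and suppose $l(x)=r<h=l(y)$. Fix a code tree. For $r<j<h$, let $Q_j$ be the
set of leaves below the sibling of the ancestor of $y$ in row $j$. Then
$\{x\},Q_{r+1},\dots,Q_{h-1},\{y\}$ are disjoint blocks of consecutive levels,
so $w(x)\ge w(y)$. We may therefore choose two lightest symbols $y,z$ of $S$
among those of length $h$.

Merge $y$ and $z$ into one symbol of length $h-1$ and weight $w(y)+w(z)$. Unit
exchanges of the merged code are unit exchanges of $l$, so the merged code has
minimum cost by induction. The entries of any code $m$ can be permuted, without
increasing $w\cdot m$, so that $y$ and $z$ both have maximum length. They can
then be merged in $m$ too. Merging subtracts $w(y)+w(z)$ from both costs, so
$w\cdot l\le w\cdot m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edges}]
Part (i) follows from Lemmas~\ref{lem:CZ} and~\ref{lem:local}.

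For (ii), put $w(x)=\theta(x)2^{-l(x)}$, where $\theta$ equals $1$ on $A$, equals
$2$ on $B$, and equals $3/2$ elsewhere. For any blocks $A',B'$ with
$K(A')>K(B')$,
\[
w(A')\ge K(A')\ge2K(B')\ge w(B').
\]
Equality throughout holds exactly when $A'\subseteq A$, $B'\subseteq B$, and
$K(A')=2K(B')$. Since $A$ or $B$ is a single symbol, this means $(A',B')=(A,B)$.
Slightly increasing the weight of one symbol of $B$, and normalizing, gives the
required source.

For (iii), let $\Gamma$ be the cone generated by the vectors $\one_A-\one_B$ of
the elementary exchanges of $l$. Each generator has the form $m-l$ for a code
$m$. Conversely, every $m-l$ lies in $\Gamma$, by Lemma~\ref{lem:local} and
Farkas' lemma. So $\Gamma$ is the cone of feasible directions of $H_n$ at $l$.
The linear functional with coefficients $2^{-l(x)}$ is positive on all
generators. Hence $l$ is a vertex, and is the unique optimum for the source
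$2^{-l}$. The functional $w$ above vanishes on one prescribed generator and is
positive on the others. Thus the generators give exactly the directions of the
edges at $l$. Finally, $l+\one_A-\one_B$ is a vertex, so it is the other end of
its edge.
\end{proof}

\section{Distances under unrestricted exchanges}

In this section we prove Theorem~\ref{thm:general}. The following lemma will
also be used for Theorem~\ref{thm:main}. It says that the top rows of a code can
be rearranged quickly.

\begin{lemma}
If two codes satisfy $l\vee s=l'\vee s$ for an integer $s\ge1$, then they are
joined by $O(s)$ unit exchanges, and $d(l,l')=O(s\lambda)$.
\label{lem:top}
\end{lemma}

\begin{proof}
The symbols of length greater than $s$ have the same lengths in both codes, and
their Kraft sum is a multiple of $2^{-s}$. Partition them into blocks of level
$s$ by Lemma~\ref{lem:dyadic}(a), and treat each block as one symbol of length
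$s$. For the first assertion we may therefore assume that both heights are at
most $s$, with $n$ and $\lambda\le s$ referring to the reduced alphabet.

Call a code \textit{balanced} if all its lengths are $\lambda-1$ or $\lambda$.
Consider an unbalanced code of height $h$. Let $\mu$ be the Kraft sum of the
symbols of length $h$, and $\nu$ that of the symbols of length at most $h-2$.
Counting symbols gives
\begin{equation}
2^{h-1}(1+\mu-\nu)\ \le\ n\ \le\ 2^{h-1}(1+\mu-\nu/2).
\label{eq:count}
\end{equation}
We have $0<\nu<1$, by \eqref{eq:count} if $h>\lambda$ and by imbalance if
$h=\lambda$. Let $2^{-r}$ be the largest power of two not exceeding $\nu$. By
Lemma~\ref{lem:dyadic}(a), some block $A$ of level $r$ consists of symbols of
length at most $h-2$. Let $B$ be an $(r+1)$-tail of $S\setminus A$, so that
$\nu/4<K(B)\le\nu/2$, and make the exchange $(A,B)$. This creates no symbol of
length $h$ or more. Moreover, \eqref{eq:count} gives the following.
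\begin{itemize}
\item If $h\ge\lambda+2$, then $\nu\ge1/2$, so $K(B)=1/4\ge n2^{-h}\ge\mu$. The
height decreases.
\item If $h=\lambda+1$, then $\nu\ge\mu$. At least a quarter of the symbols of
length $h$ are shortened.
\item If $h=\lambda$, then $\mu>\nu/2$, so all symbols of $B$ have length
$\lambda$. Thus $\nu$ decreases by at least $K(A)/2>\nu/4$.
\end{itemize}
In the last case a nonzero $\nu$ is at least $2^{2-\lambda}$. So $O(s)$ unit
exchanges produce a balanced code.

Two balanced codes differ by lengthening some $k$ symbols of length $\lambda-1$
and shortening $k$ symbols of length $\lambda$. This takes one unit exchange for
each nonzero binary digit of $k$. The first assertion follows.

Returning to the original alphabet, it remains to simulate a non-elementary unit
exchange $(A,B)$, of levels $r$ and $r+1$, by at most $4\lambda$ elementary ones.
Let $x$ be a shortest symbol of $A$. Its length $k$ is at most $r+\lambda$.
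If $k\ge r+2$, then $A\setminus\{x\}$ contains a block $E$ of level $k-1$, and the
exchange $(E,\{x\})$ shortens $x$. So fewer than $\lambda$ elementary exchanges
inside $A$ give $x$ length $r+1$. In the same way, give some $y\in B$ length
$r+2$. The two elementary exchanges
\[
(\{x\},\,B\setminus\{y\})\qquad\text{and}\qquad(A\setminus\{x\},\,\{y\})
\]
now lengthen all of $A$ and shorten all of $B$. Then undo the preparatory
exchanges. This is possible because an exchange inside a set remains available
when all lengths in that set are shifted equally.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) An exchange at most doubles the height. So at least
$\log_2((n-1)/\lambda)$ exchanges separate a code of height $\lambda$ from one
of height $n-1$. Conversely, if a code has height $h\ge2\lambda+2$, exchange a
shortest symbol with an $\lceil h/2\rceil$-tail of $S$. By
Lemma~\ref{lem:dyadic}, the new height is at most $\lceil h/2\rceil+\lambda$, so
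$h-2\lambda-1$ is at least halved. After at most $\lambda$ such steps in each of
two given codes, Lemma~\ref{lem:top} applies with $s=2\lambda+1$.

(ii) The upper bound follows Huffman's algorithm. Let $y,z$ be two least
probable symbols, with $l(y)\le l(z)$. If $l(y)<l(z)$, let $B$ be the set of
leaves below the sibling of $z$ in a code tree. It contains neither $y$ nor $z$,
so $P(B)\ge P(y)$. The exchange $(\{y\},B)$ gives $y$ and $z$ equal lengths
without increasing the average length. Now merge $y$ and $z$ and continue. No
exchange is needed when two symbols remain, and the result is the length vector
of a Huffman code.

For the lower bound, let $P(x_i)$ be proportional to $3^{-i}$. Consider the codes
obtained from $l(x_i)=\min(i,n-1)$ by interchanging the lengths in some of the
pairs $(x_{2q-1},x_{2q})$, where $1\le q\le\lfloor n/2\rfloor-1$. In such a code,
the only block of level $i$ with two or more symbols is the set of all symbols
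of length greater than $i$. So in any exchange $(A,B)$, disjointness forces $A$
to be a single symbol $x$. If $|B|\ge2$, then every symbol of $B$ is at least two
bits longer than $x$ and has a larger index, so $P(B)<P(x)$. Hence an exchange
that does not increase the average length has $|B|=1$, and it restores exactly
one interchanged pair. A code with an interchanged pair is not optimal. Starting
with all the pairs interchanged proves the bound.
\end{proof}

\section{Diameter of the Huffman polytope}

By Theorem~\ref{thm:edges}, $d$ is the distance in the graph of $H_n$. The
following example gives the lower bound in Theorem~\ref{thm:main}.

\begin{example}[Two codes at distance at least $2n-4\sqrt n$]
Let $l(x_i)=\min(i,n-1)$ and $l'(x_i)=l(x_{n+1-i})$. Put
$k=\lfloor\sqrt n\rfloor\le n/2$, and for any code $m$ define
\[
\Phi(m)=\sum_{i=1}^k\bigl(m(x_i)-m(x_{n+1-i})\bigr).
\]
Then $\Phi(l')=-\Phi(l)=k(n-k)-1$. Shifting any set of symbols by one bit changes
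$\Phi$ by at most $k$, and shifting a single symbol changes it by at most $1$.
So an elementary exchange changes $\Phi$ by at most $k+1$, and
\[
d(l,l')\ \ge\ \frac{2(k(n-k)-1)}{k+1}
\ =\ 2\left(n+1-k-\frac{n+2}{k+1}\right)\ \ge\ 2n-4\sqrt n .
\]
For the source $2^{-l'}$, the only optimal code is $l'$.
\label{ex:lower}
\end{example}

The example indicates what a matching upper bound must achieve: in almost every
step, both sides of the exchange have to be useful. We will move two given codes
toward each other. In each code, the large sides of the exchanges will shorten
the longest symbols, while the single symbols that get lengthened will include
those that are longest in the other code.

The first lemma is a path-switching argument of a standard kind. Among other
things, it lets us assume that the two codes order the symbols oppositely.

\begin{lemma}
Suppose $l(x)\ge l(y)$ and $m(x)\le m(y)$. If $m^*$ is obtained from $m$ by
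interchanging the lengths of $x$ and $y$, then $d(l,m^*)\le d(l,m)$.
\label{lem:switch}
\end{lemma}

\begin{proof}
Take a shortest path from $l$ to $m$. If $x$ and $y$ have equal lengths in some
code on the path, interchange their names in all later codes. Otherwise the
difference of their lengths jumps from $1$ to $-1$ in some elementary exchange
$(A,B)$, with $y\in A$ and $x\in B$. Before this exchange, both $K(A)=2K(B)$ and
$K(\{y\})=2K(\{x\})$. As one of $A,B$ is a single symbol, we get $A=\{y\}$ and
$B=\{x\}$. Delete this step, and interchange the names afterward.
\end{proof}

\begin{lemma}
Let $U$ be a block of level $\rho$ in a code $l$. At most one elementary exchange
inside $U$ produces a code $\tilde l$ with
\[
\tilde l\vee(\rho+2\lambda)=(l-1)\vee(\rho+2\lambda)\quad\text{on }U .
\]
\label{lem:compress}
\end{lemma}

\begin{proof}
If no length in $U$ exceeds $\rho+2\lambda$, do nothing. Otherwise let $x$ be a
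shortest symbol of $U$, of length $r\le\rho+\lambda$, and exchange $\{x\}$ with
an $(r+1)$-tail of $U$. The tail contains all symbols of $U$ longer than
$\rho+2\lambda$, and the new length of $x$ is $r+1\le\rho+2\lambda$.
\end{proof}

We call this operation \textit{compressing} $U$. It does not change the level of
$U$. For the rest of the paper let
\[
b=\lceil\sqrt n\,\rceil .
\]
The next lemma contains the main construction. In $u$ steps it shortens the long
symbols by $u$ bits, and in the same steps it moves a set $Y$ of short symbols to
prescribed lengths. Only the top $6\lambda$ rows are left uncontrolled.

\begin{lemma}
Assume $b\ge200\lambda$. Let $l$ be a code of height at least $n-4b$, and let
$u\ge n-6b$ be an integer. Let $Y$ be a set of at most $6b$ symbols, each of
length less than $7b$. Suppose integers $4\lambda<t(y)\le6b$ are given for
$y\in Y$, such that $\sum_{y\in Y}2^{-t(y)}$ is a multiple of $2^{-4\lambda}$ and
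\begin{equation}
\sum_{y\in Y}(t(y)-l(y))_+\ \le\ n-70b\lambda .
\label{eq:budget}
\end{equation}
Then there is a code $m$ with $d(l,m)\le u$ and
\[
m\vee6\lambda=
\begin{cases}
t\vee6\lambda&\text{on }Y,\\
(l-u)\vee6\lambda&\text{on }S\setminus Y.
\end{cases}
\]
\label{lem:place}
\end{lemma}

\begin{proof}
We write $c$ for the current code, so initially $c=l$. There are three stages.
The first carries a block $B$ containing the long symbols to the top of the tree,
while disturbing the other symbols very little. The second works down the rows
and fills the prescribed positions. The third holds these positions fixed and
shortens the remaining long symbols.

Let $B$ be a $7b$-tail of $S$, and let $R=S\setminus B$. The set $R$ stays fixed,
and $B$ will never gain a symbol. We have $Y\subseteq R$, and all lengths in $R$
are less than $7b+\lambda$. By Lemma~\ref{lem:dyadic}(c) and the assumption on
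the height, the $i$th smallest entry of $l$ is at least $i-4b-\lambda$. Hence
$|R|\le11b+2\lambda\le12b$.

\medskip\noindent\textit{Stage 1.}
Let $\rho$ denote the current level of $B$. As long as some symbol has length
less than $\rho$, let $x$ be a longest such symbol, and put
\[
r=c(x),\qquad \kappa=2^{-r-1}-2^{-\rho},\qquad
W=\{z\in R:\ \rho\le c(z)<\rho+\lambda\}.
\]
The symbols longer than $x$ all have length at least $\rho$. Their Kraft sum is a
positive multiple of $2^{-r}$. The block $B$ contributes $2^{-\rho}$ to this sum,
and the symbols of $R$ of length at least $\rho+\lambda$ contribute at most
$2^{-\rho}$. So $K(W)\ge2\kappa$. By Lemma~\ref{lem:dyadic}(a), $W$ has disjoint
subsets $E,E'$, possibly empty, each of Kraft sum $\kappa$. Name them so that
$|E|\le|E'|$, and make the elementary exchange $(\{x\},B\cup E)$. This reduces
$\rho$ by one.

The stage ends after at most $7b$ steps, at a level $\rho_0\ge1$. All lengths are
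then at least $\rho_0$, so $\rho_0\le\lambda$.

For $z\in R$, the quantity $c(z)-\rho$ never decreases during this stage. Whenever
$z\in E'$, it lies in $\{0,\dots,\lambda-1\}$ and increases by one. So $z$ belongs
to $E'$ at most $\lambda$ times. Summing over all steps gives
\begin{equation}
\sum|E|\ \le\ \sum|E'|\ \le\ 12b\lambda .
\label{eq:damage}
\end{equation}

\medskip\noindent\textit{Stage 2.}
We assign to the symbols $y\in Y$ distinct \textit{proxies} $p(y)$, and bring
$p(y)$ to length $t(y)$. If $c(y)\le t(y)$ at the end of Stage 1, set $p(y)=y$
at once. Call the other symbols of $Y$ \textit{late}. For
$r=\rho_0,\dots,6b-1$ in turn, carry out the following \textit{round}, which
starts with $B$ at level at most $r$.
\begin{enumerate}
\item[(1)] Replace $B$ by an $r$-tail of $B$.
\item[(2)] If $r$ is a multiple of $2\lambda$, let $k$ be the number of late
symbols $y$ with $r+2\lambda\le t(y)<r+4\lambda$. Compress $B$ a total of $k$
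times. Then appoint $k$ symbols of $B$, each of length at most $r+2\lambda$, as
the proxies of these late symbols.
\item[(3)] While some proxy satisfies $c(p(y))=r<t(y)$, replace $B$ by an
$(r+1)$-tail of $B$ and make the exchange $(\{p(y)\},B)$. We call this a
\textit{push}. It returns $B$ to level $r$.
\end{enumerate}
Since $4\lambda<t(y)\le6b$, every late symbol is treated in (2) exactly once.

We first bound the number of steps in any initial part of this procedure, and
then deduce that the procedure can always be continued. There are at most $6b$
compressions. A pushed symbol lies outside $B$, so it is pushed at most once per
round. The proxy of a late symbol is therefore pushed at most $4\lambda$ times.
A symbol $y$ that is its own proxy is never in $B$. So its number of pushes is at
most $(t(y)-l(y))_+$ plus the number of times it belonged to $E$ in Stage 1.
By \eqref{eq:budget} and \eqref{eq:damage}, the number of steps in Stages 1 and 2
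never exceeds
\begin{equation}
7b+6b+24b\lambda+(n-70b\lambda)+12b\lambda\ \le\ n-20b .
\label{eq:steps}
\end{equation}

After $\tau$ steps of these two stages, $B$ contains every symbol of length
greater than $8b$, and
\begin{equation}
c\vee8b=(l-\tau)\vee8b .
\label{eq:long}
\end{equation}
Indeed, this holds initially. Passing to a tail in Stage 2 discards only symbols
of length less than $6b+\lambda$. A push or a step of Stage 1 shortens all of
$B$, and lengthens one symbol to at most $7b$. A compression preserves the
assertion by Lemma~\ref{lem:compress}, since $r+2\lambda\le8b$.

By \eqref{eq:steps} and \eqref{eq:long}, $B$ always contains a symbol of length at
least $16b$. So all the required tails exist. Since the level of $B$ is at most
$7b$, Lemma~\ref{lem:dyadic}(c) gives $|B|\ge9b-2\lambda\ge6b$. By the same
lemma, the $k$ shortest symbols of $B$ in (2) have length at most $r+k+2\lambda$
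before the compressions, and hence at most $r+2\lambda$ after them. Thus the
procedure is well defined.

No proxy is in $B$ during a compression that follows its appointment. This is
clear if $p(y)=y$. A proxy appointed in round $r$ has length at most $r+2\lambda$,
and the pushes before round $r+2\lambda$ preserve this bound. After (1) in that
round, all symbols of $B$ are longer than $r+2\lambda$, so the proxy has left $B$
permanently. It follows that the proxies are distinct. It also follows that
proxies are lengthened only by pushes, so $c(p(y))\le t(y)$ always holds.

On the other hand, at the start of round $r$ every appointed proxy satisfies
\[
c(p(y))\ge\min(r,t(y)).
\]
This holds for $r=\rho_0$. During round $r$, any symbol that has just been
shortened or appointed lies in a block $B$ of level $r$ with $|B|\ge2$, and so
has length greater than $r$. All proxies with $c(p(y))=r<t(y)$ are pushed. So the
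inequality passes from $r$ to $r+1$. At the end of Stage 2 we conclude that
\[
c(p(y))=t(y)\qquad\text{for all }y\in Y .
\]
The late symbols lie in $R$ and are not proxies. They have not moved in Stage 2,
so they still satisfy $c(y)>t(y)$.

\medskip\noindent\textit{Stage 3.}
Let $T$ be the number of steps made so far, let $c_T$ be the resulting code, and
let $F$ be the set of proxies. By \eqref{eq:steps}, $u-T\ge14b$. The Kraft sum of
$S\setminus F$ is a multiple of $2^{-4\lambda}$, and this set contains a symbol of
length at least $16b$. Let $U$ be a $4\lambda$-tail of $S\setminus F$. Compress $U$
a total of $u-T$ times, and call the result $m_0$.

The proxies do not move, and the symbols outside $F\cup U$ have length less than
$5\lambda$. So on $S\setminus F$,
\begin{equation}
m_0\vee6\lambda=\bigl(c_T-(u-T)\bigr)\vee6\lambda=(l-u)\vee6\lambda .
\label{eq:flush}
\end{equation}
The second equality follows from \eqref{eq:long}: at each symbol, either
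$c_T=l-T$, or both of these numbers are at most $8b<u-T$.

Thus $m_0$ is as required, except possibly at the late symbols and their
proxies. Let $y$ be late. Then $l(y)<7b<u$, so $m_0(y)\le6\lambda$ by
\eqref{eq:flush}. Also $p(y)\notin Y$, and $l(p(y))\le T+8b<u$ by
\eqref{eq:long}. So the requirement at $p(y)$ is that its length be at most
$6\lambda$. If $t(y)\le6\lambda$, both symbols already meet their requirements.
If $t(y)>6\lambda$, they meet them once their lengths are interchanged. In that
case $y$ is longer than $p(y)$ in $c_T$ and shorter than $p(y)$ in $m_0$, so by
Lemma~\ref{lem:switch} the interchange does not increase the distance from $c_T$.
The pairs $\{y,p(y)\}$ are disjoint. Making all these interchanges gives the
desired code $m$, with $d(l,m)\le T+(u-T)=u$.
\end{proof}

It remains to choose the prescribed lengths so that the paths from two given
codes arrive at the same place.

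\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Example~\ref{ex:lower}. For the upper bound we may assume
$b\ge200\lambda$, since this excludes only finitely many $n$. Let $l,l'$ be codes
of heights $h,h'$.

Suppose first that $h+h'\le2n-4b$. Compress $S$ a total of $h$ times in $l$, and
$h'$ times in $l'$. Both resulting codes have height at most $2\lambda$, so
Lemma~\ref{lem:top} gives $d(l,l')\le2n-4b+O(\lambda^2)$.

Otherwise both heights are at least $n-4b$. Index the symbols so that $l(x_i)$ is
non-decreasing. If $i<j$ and $l'(x_i)<l'(x_j)$, then by Lemma~\ref{lem:switch},
interchanging these two entries of $l'$ does not decrease $d(l,l')$. So we may
assume that $l'(x_i)$ is non-increasing. The differences
$\delta_i=l'(x_i)-l(x_i)$ are then non-increasing, and Lemma~\ref{lem:dyadic}(c)
gives
\begin{equation}
\delta_i-\delta_j\le2(j-i)+2\lambda\qquad(i\le j).
\label{eq:slope}
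\end{equation}
Define
\[
v=\delta_b+82\lambda,\qquad u=-\delta_{n+1-b}+82\lambda .
\]
Interchanging $l$ with $l'$ and reversing the indices interchanges $u$ with $v$.
By \eqref{eq:slope},
\begin{equation}
u+v\le2n-4b+2+166\lambda .
\label{eq:sum}
\end{equation}
Lemma~\ref{lem:dyadic}(c) gives $l'(x_b)\ge n-5b-\lambda$ and
$l(x_b)\le b+2\lambda$. So $v\ge n-6b$, and by symmetry $u\ge n-6b$.

We apply Lemma~\ref{lem:place} to $l$ and $u$, with
\[
Y=\{y\in S:\ l'(y)>v+4\lambda\},\qquad t(y)=l'(y)-v .
\]
Here $4\lambda<t(y)\le n-1-v\le6b$. Since $l'(x_i)\le n+1-i+2\lambda$, every
$x_i\in Y$ has $i\le6b$. Thus $|Y|\le6b$, and $l(y)\le6b+2\lambda<7b$ on $Y$. Next,
\[
\sum_{y\in Y}2^{-t(y)}=2^v\bigl(1-K_{l'}(S\setminus Y)\bigr)
\]
is a multiple of $2^{-4\lambda}$, because $l'\le v+4\lambda$ outside $Y$.
Finally, $\delta_i<v$ for $i\ge b$, so \eqref{eq:slope} gives
\begin{align*}
\sum_{y\in Y}(t(y)-l(y))_+
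&\le\sum_{i=1}^{b}(\delta_i-v)_+
\le\sum_{i=1}^{b}2(b-i-40\lambda)_+
\le(b-40\lambda)^2\\
&\le n+2b-80b\lambda+1600\lambda^2
\le n-70b\lambda ,
\end{align*}
where we used $b^2\le n+2b$ and $b\ge200\lambda$. All the hypotheses hold, and we
obtain a code $m$ with $d(l,m)\le u$.

On $Y$ we have $l-u<13b-n<0$, and outside $Y$ we have $l'-v\le4\lambda$. The
conclusion of Lemma~\ref{lem:place} can therefore be written as
\[
m\vee6\lambda=(l-u)\vee(l'-v)\vee6\lambda .
\]
The right side is symmetric in $(l,u)$ and $(l',v)$. So the same argument gives a
code $m'$ with $d(l',m')\le v$ and $m'\vee6\lambda=m\vee6\lambda$. By
Lemma~\ref{lem:top}, $d(m,m')=O(\lambda^2)$. Together with \eqref{eq:sum}, this
yields
\[
d(l,l')\ \le\ u+v+O(\lambda^2)\ \le\ 2n-4\sqrt n+O(\log^2n). \qedhere
\]
\end{proof}

\end{document}
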